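# Diverging Moments and the Unordered Sample of a Multiplicative Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual estimators of the critical order of moments see the data only through the empirical characteristic function, that is, through the unordered sample. This paper determines what such procedures can detect in the $N$ values of one multiplicative cascade at one scale. The cascade lives on a regular tree. Its log-weights are i.i.d., with a density that is bounded below on an interval and has enough exponential decay.

Let the observations be multiplied by i.i.d. factors of arbitrary law, and let $\Lambda$ be the expected number of altered cascade products outside the natural range of the cascade. If $\Lambda\le(\log N)^{-C}$, the law of the unordered sample is asymptotically unchanged in total variation. If $\Lambda\ge(\log N)^{C}$, then, under a moment condition, the sample maximum or minimum detects the change.

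This gives the detection boundary for Pareto factors up to logarithms. In particular, a fraction $(\log N)^{-C}$ of the data can carry undetected Pareto factors of any index above the freezing order $q_+$ of the cascade. For Pareto innovations and a known weight law, the tail index can be estimated from the unordered sample at a polynomial rate if and only if it is below $q_+$.

## 1 Introduction

The critical order of a random variable $X$,
$$\lambda_+=\sup\{r>0:\ \mathbb E|X|^r<\infty\},\tag{1}$$
tells which moment statistics can be trusted. Gonçalvès and Riedi (2005) estimate it from the regularity of the empirical characteristic function at the origin. Their analysis assumes independent data. One of their main motivations, however, is multifractal analysis, where the data are the strongly dependent increments or wavelet coefficients of a single path.

The empirical characteristic function records the observed values and forgets their order. We call a procedure *order-blind* if it depends on the data only in this way. Hill's estimator, sample moments and fits of the marginal law are all order-blind. For i.i.d. data this restriction costs nothing. We ask what order-blind procedures can learn about diverging moments from one multifractal path.

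We work with Mandelbrot's cascade. The $N=b^n$ observations are indexed by the words $u$ of length $n$ in $b\ge2$ letters, and
$$X_u=W_{u|1}W_{u|2}\cdots W_{u|n}\,Y_u .\tag{2}$$
Here $u|j$ is the prefix of length $j$. The weights $W_v>0$ are i.i.d. The innovations $Y_u\neq0$ are i.i.d. and independent of the weights. Put
$$K(\theta)=\log\big(b\,\mathbb EW^\theta\big).\tag{3}$$
The *freezing orders* $q_-<0<q_+$ are the roots of $\theta K'(\theta)=K(\theta)$, and we write $v_\pm=K'(q_\pm)$. On the exponential scale the smallest and largest products of weights are $e^{nv_-}$ and $e^{nv_+}$. We call $[e^{nv_-},e^{nv_+}]$ the *natural range*.

Our results assume the density condition (W) of Section 2.2. They are as follows.

- **Only the extremes matter** (Theorem 5). Multiply the observations by i.i.d. factors of any law. Let $\Lambda$ be the expected number of products of weights that are altered and end up outside the natural range. If $\Lambda\le n^{-C}$, every order-blind test is asymptotically powerless. If $\Lambda\ge n^{C}$ and $|Y|$ has moments of orders $q_\pm$, the sample maximum or minimum gives a consistent test.

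- **A detection boundary for diverging moments** (Corollary 6). Suppose that $\mathbb E|Y|^{q_+}<\infty$, and give each observation a Pareto factor of index $\alpha$ with probability $\varepsilon$. Up to powers of $\log N$, the order-blind detection boundary is $\varepsilon=N^{-\kappa(\alpha)}$, where
$$\kappa(\alpha)=\frac{K(\alpha)-\alpha v_+}{\log b}\quad(\alpha<q_+),\qquad \kappa(\alpha)=0\quad(\alpha\ge q_+).\tag{4}$$

- **A threshold for estimation** (Theorems 7 and 8). Under a tail condition on $Y$, the wavelet estimator of Gonçalvès and Riedi, run on the scales of the largest observations, converges to $\min(\lambda_+,q_+)$. For Pareto innovations and a known law of $W$, order-blind estimation of the index at a polynomial rate is possible exactly when the index is below $q_+$. With the order retained, the rate is $N^{-1/2}$ for every index.

For log-normal weights, $\kappa(\alpha)=(1-\alpha/q_+)^2$ when $\alpha<q_+$. When $\alpha\ge q_+$, as many as $N/(\log N)^C$ observations may carry a Pareto factor without leaving a trace in the unordered sample. In an i.i.d. sample from a fixed law, any fraction much larger than $N^{-1/2}$ would be detected.

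The proof moves the factors from the leaves of the tree to its root, one generation at a time. Displacing one point among $k$ similar points changes the law of an unordered sample by about $k^{-1/2}$. Letting two siblings share a displacement, instead of displacing them independently, is a second order effect of size $k^{-1}$. Summed over the $k$ families concerned, this effect no longer grows with $k$.

## 2 Background

This section recalls earlier work, fixes the assumptions, and proves an inequality for unordered samples.

### 2.1 Tail Estimators

Let $\Psi\ge0$ be the Fourier transform of a semi-definite wavelet. Gonçalvès and Riedi (2005) compute
$$\widehat W(s)=\frac1N\sum_u\Psi(sX_u)\tag{5}$$
and regress $\log\widehat W(s)$ on $\log s$, starting from $s_{\min}=1/\max_u|X_u|$. For independent data with Pareto-like tails, the optimal rates of tail estimation are known (Hall and Welsh, 1984; Carpentier and Kim, 2015).

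For cascades, the scaling exponents of sample moments become linear beyond $q_+$ (Ossiander and Waymire, 2000; Lashermes, Abry and Chainais, 2004; Bacry et al., 2010; Angeletti et al., 2011). Muzy, Bacry and Kozhemyak (2006) argued heuristically that the usual tail estimators then return an exponent set by the multifractal spectrum instead of $\lambda_+$. Theorem 7 confirms this for the wavelet estimator. Sample moments at one scale are also known to yield only logarithmic rates, whereas ratios between two scales yield polynomial rates (Ludeña and Soulier, 2014).

These works concern particular statistics. So does the study of higher criticism under strong dependence by Hall and Jin (2008), which builds on the detection theory of Donoho and Jin (2004). Our lower bounds hold for every order-blind procedure.

### 2.2 Cascades and Their Moments

Throughout we assume:

**(W)** The variable $\log W$ has a density $p$ that is bounded below by a positive constant on some interval. For some $\theta_-<0<\theta_+$,
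$$p(z)\le C\bar p(z),\qquad \bar p(z)=\min(e^{-\theta_+z},e^{-\theta_-z}),$$
and the roots $q_-\in(\theta_-,0)$ and $q_+\in(0,\theta_+)$ exist.

Where stated, we also assume:

**(W′)** The density $p$ is differentiable and $|p'|\le C\bar p$.

Log-normal and Gamma weights satisfy both conditions, and uniform weights satisfy (W). With $|Y|=1$, model (2) describes a cascade at finite resolution, or the coefficients of a random wavelet cascade (Arneodo, Bacry and Muzy, 1998). It also describes the masses of the limit measure; see Section 5.1.

The constants $c,C>0$ may change from line to line, and $n$ is taken large. Up to and including Theorem 5 the constants depend only on $b$ and the law of $W$.

Multiplying $W$ by a constant only rescales the data. In the proofs we may therefore fix $w,c_0>0$ with
$$p\ge c_0\ \text{ on }[-2w,3w],\tag{6}$$
and divide the line into the bins $I_t=[tw,(t+1)w)$, $t\in\mathbb Z$.

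Write $S_u=\sum_{i\le|u|}\log W_{u|i}$, and let $S_j$ denote a generic sum of $j$ log-weights. The function $K$ is strictly convex, and its tangents at $q_\pm$ pass through the origin. Hence $K(\theta)\ge\theta v_\pm$, with equality at $q_\pm$. Define
$$g_j(y)=\min_{q_-\le\theta\le q_+}\big(jK(\theta)-\theta y\big),\qquad h_j(y)=\min\big(1,e^{-g_j(y)}\big).\tag{7}$$
The function $g_j$ is concave and at most $j\log b$. It is non-negative exactly on $R_j=[jv_-,jv_+]$, where the minimizer solves $jK'(\theta)=y$. Outside $R_j$ it is linear, with slope $-q_+$ on the right and $-q_-$ on the left. From (7),
$$h_j(y+z)\le h_j(y)\,e^{\max(q_+z,\,q_-z)}.\tag{8}$$

We use two standard estimates:
$$b^j\,\mathbb P[y\le S_j<y+w]\le Ce^{g_j(y)}\qquad(y\in\mathbb R,\ j\ge0),\tag{9}$$
$$b^j\,\mathbb P[y\le S_j<y+w]\ge c\,j^{-1/2}e^{g_j(y)}\qquad(y\in R_j,\ j\ge j_0).\tag{10}$$
The first is Chernoff's bound. For the second, tilt $p$ by $e^{\theta z}$ with $jK'(\theta)=y$. By (W), the tilted laws have uniformly bounded densities and third absolute moments. For such a family the density of the standardized sum converges to the Gaussian density, uniformly in the argument and over the family (see Petrov, 1975, Chapter VII). This gives (10).

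### 2.3 Unordered Samples

Braces denote unordered samples, with multiplicities. We write $\|\cdot\|$ for the total variation norm of a signed measure. The total variation distance between two laws is half the norm of their difference. Markov kernels do not increase this norm, and the norm of a product measure is the product of the norms.

The following lemma bounds the effect of changing the law of one point. Its first step, hiding a point among uniform components of the others, comes from the analysis of privacy by shuffling (Balle et al., 2019; Feldman, McMillan and Talwar, 2021). Related losses of information occur in the broken sample problem (DeGroot and Goel, 1980; Bai and Hsing, 2005) and for permutation mixtures (Han and Niles-Weed, 2024).

**Lemma 1** *Let $Z_1,\dots,Z_k$ be independent. Suppose they contain disjoint groups, indexed by $t\in\mathbb Z$, such that the $k_t\ge0$ members of group $t$ have densities at least $c_0$ on $I_t\cup I_{t+1}$. For integrable $f$ put*
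$$\mathcal L(f)=\int f(z)\,\mathrm{Law}\{z,Z_1,\dots,Z_k\}\,dz .$$
*If $\int f=0$, then for every $t_0\in\mathbb Z$,*
$$\|\mathcal L(f)\|\le C\sum_s d_s\sup_{I_s}|f|,\qquad d_s^2=\min\Big(1,\sum_{t=\min(s,t_0)}^{\max(s,t_0)}\frac1{1+k_t}\Big).\tag{11}$$

**Proof**

Generate each member of group $t$ as follows. With probability $2wc_0$ it is *free* and is drawn uniformly from $I_t\cup I_{t+1}$. Otherwise it is drawn from the residual law. We condition on which variables are free and on the values of all the others. To average at the end we use that a binomial variable $B$ with parameters $(k,\pi)$ satisfies
$$\mathbb E(1+B)^{-1}\le \frac1{\pi(1+k)}.\tag{12}$$

Let $U_s$ be the uniform density on $I_s$, let $f_s=f1_{I_s}$, and let $a_s=\int f_s$. Condition further on the bins into which the free variables fall. Let $B$ be the number of free members of group $s$ in $I_s$.

The signed measure $\mathcal L(f_s-a_sU_s)$ is obtained by drawing $z$ from $U_s$ and weighting by the centered function $wf_s(z)-a_s$. The point $z$ and the $B$ free points are i.i.d. We may therefore replace the weight by its average over these $B+1$ points. That average has $L^2$ norm at most $w\sup|f_s|/\sqrt{B+1}$. By (12),
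$$\|\mathcal L(f_s-a_sU_s)\|\le C(1+k_s)^{-1/2}\sup|f_s|.\tag{13}$$

Next we compare $\mathcal L(U_s)$ and $\mathcal L(U_{s'})$ for $s<s'$, without conditioning on the bins. Let $F_t$ be the number of free members of group $t$, and let $B_t$ be the number of them in $I_{t+1}$. The $B_t$ are independent and binomial $(F_t,1/2)$.

Given the bin counts, $z$ and the free points are uniform within their bins. If $z\in I_s$, the count in $I_t$ is $F_t-B_t+B_{t-1}+1_{t=s}$. Moving $z$ to $I_{s'}$ changes the counts in the same way as replacing $B_t$ by $B_t+1$ for all $s\le t<s'$.

If $\pi_i$ are the binomial $(F,1/2)$ probabilities and $B'$ is binomial $(F+1,1/2)$, then
$$\sum_i(\sqrt{\pi_i}-\sqrt{\pi_{i-1}})^2\le\sum_i\frac{(\pi_i-\pi_{i-1})^2}{\pi_i+\pi_{i-1}}=\frac{2\,\mathbb E(F+1-2B')^2}{(F+1)^2}=\frac2{F+1}.$$
Squared Hellinger distance is subadditive over products, and the norm of a difference of laws is at most twice their Hellinger distance. With (12) and Jensen's inequality this gives
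$$\|\mathcal L(U_s-U_{s'})\|^2\le C\sum_{s\le t<s'}(1+k_t)^{-1}.\tag{14}$$
The left side is also at most $4$. Since $\sum a_s=0$,
$$f=\sum_s(f_s-a_sU_s)+\sum_sa_s(U_s-U_{t_0}),$$
and (11) follows from (13) and (14). ♢

## 3 Detecting Diverging Moments in a Cascade

Let $A$ be a real random variable whose law may depend on $n$. Let $A_v$ be independent copies of $A$, indexed by the vertices of the tree and independent of the cascade. We compare $\{X_u\}$ with the contaminated sample $\{e^{A_u}X_u\}$. Put
$$m(a)=N\,\mathbb P[S_n+a\notin R_n],\qquad \Lambda=\mathbb E[\omega(A)\,m(A)],\tag{15}$$
where $\omega(a)=1_{a\neq0}$. This is the quantity $\Lambda$ of the introduction.

Under (W′) we may take instead $\omega(a)=\min(1,a^2)$, which also accommodates factors that are frequent but close to one. With either choice, $\omega(a-a')\le2\omega(a)+2\omega(a')$ and
$$|p(y-a)-p(y-a')|\le C\,\omega(a-a')^{1/2}\big(\bar p(y-a)+\bar p(y-a')\big).\tag{16}$$

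### 3.1 Occupation numbers

Let $M_j(t)$ be the number of words $u$ of length $j$ with $S_u\in I_t$. Its exponential growth rate is classical (Biggins, 1977). We need a lower bound that loses only a power of $n$ and holds up to the ends of the range. The proof uses the second moment method with the cyclic shift argument familiar from McDiarmid (1995).

**Lemma 2** *There is a constant $C_1$ such that, for $0\le j\le n$, the event*
$$\mathcal G_j=\big[\,1+M_j(t)\ge n^{-C_1}e^{g_j(tw)}\ \text{ for all }t\,\big]$$
*has probability at least $1-n^{-3}$.*

**Proof**

Let $j\ge j_0$ and $y\in R_j$. Let $\theta$ solve $jK'(\theta)=y$, and put $g=g_j(y)\ge0$. Let $Z$ count the words $u$ of length $j$ such that
$$y\le S_u<y+w,\qquad \theta\big(S_{u|i}-\tfrac ijS_u\big)\le0\quad\text{for all }i\le j.$$
Every sequence of $j$ steps has a cyclic shift satisfying the second condition. Thus (10) gives $\mathbb EZ\ge cj^{-3/2}e^g$.

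Fix the steps along a counted word $u$. Consider the words that leave $u$ after exactly $i$ letters. By Chernoff's bound, the expected number of them that end in $[y,y+w)$ is at most
$$Ce^{(j-i)K(\theta)-\theta(y-S_{u|i})}\le Ce^{(j-i)g/j}\le Ce^g .$$
Hence $\mathbb EZ^2\le Cje^g\,\mathbb EZ$. The Paley–Zygmund inequality now yields
$$\mathbb P\big[1+\#\{|u|=j:\ y\le S_u<y+w\}\ge cn^{-3/2}e^{g_j(y)}\big]\ge cn^{-5/2}.\tag{17}$$
For small $c$ this is trivial when $j<j_0$ or $y\notin R_j$. So (17) holds for all $j\le n$ and all $y$.

Let $\ell=\lceil4\log_bn\rceil$. If $j\le\ell$ the lemma is trivial, because $e^{g_j}\le bn^4$. Let $j>\ell$. With probability at least $1-n^{-4}$, all words $v$ of length $\ell$ have $|S_v|\le C\log n$. On this event,
$$g_{j-\ell}(tw-S_v)\ge g_j(tw)-C\log n .$$
Apply (17) in the $b^\ell\ge n^4$ independent subtrees. For a given $t$, all of them fail with probability at most $\exp(-cn^{3/2})$. Only the $O(n)$ bins with $tw\in R_j$ need to be considered, and a union bound completes the proof. ♢

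For $a\ge0$ put $y_a=\max(nv_+-a,\,nK'(0))$, and let $\theta_a\in[0,q_+]$ solve $nK'(\theta_a)=y_a$. Define
$$G(a)=g_n(y_a)=n\big(K(\theta_a)-\theta_av_+\big)+\theta_aa\ \ge0 .$$
By (10) and Chernoff's bound,
$$cn^{-1/2}e^{G(a)}\le N\,\mathbb P[S_n+a>nv_+]\le e^{G(a)}.\tag{18}$$

**Lemma 3** *For all $a\in\mathbb R$ and $0\le j\le n$,*
$$cn^{-1/2}\le m(a)\le e^{q_+a}+e^{q_-a},\qquad b^j\,\mathbb E\,h_j(S_j+a)\le Cn^{3/2}m(a).$$

**Proof**

Replacing $W$ by $1/W$ reflects the picture, so we may take $a\ge0$. The bounds on $m(a)$ follow from (18) and from Chernoff's bound at $q_\pm$.

We claim that $e^{g_j(y)}h_j(y+a)\le e^{G(a)}$ for all $y$. If $y\ge jv_+-a$, then
$$g_j(y)\le j\big(K(\theta_a)-\theta_av_+\big)+\theta_aa\le G(a).$$
If $y<jv_+-a$, concavity and $g_j(jv_+)=0$ give
$$g_j(y)-g_j(y+a)\le g_j(jv_+-a)\le G(a).$$
This proves the claim.

By (8) and (9), $b^j\,\mathbb Eh_j(S_j+a)\le C\sum_te^{g_j(tw)}h_j(tw+a)$. The terms with $tw\in R_j$ contribute at most $Cne^{G(a)}$. The other terms are dominated by two geometric series with bounded sums. Now use (18). ♢

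### 3.2 From the leaves to the root

The next bound is the core of the paper.

**Proposition 4** *If $\Lambda\le1/n$, then for $1\le k\le n$,*
$$\big\|\mathrm{Law}\{S_u+A_u:|u|=k\}-\mathrm{Law}\{S_u:|u|=k\}\big\|\le2n^{-2}+n^C\Lambda^{1/2}.$$

**Proof**

Lemma 3 gives $\mathbb E\,\omega(A)\le Cn^{1/2}\Lambda$. In particular $\mathbb P[|A|\le w]\ge1/2$.

For $0\le j\le k$ let $P_j$ be the law of $\{S_u+A_{u|j}:|u|=k\}$. Under $P_j$ the shifts are attached to generation $j$ and inherited by its descendants. Thus $P_k$ is the contaminated law. Under $P_0$ the $b$ steps of the first generation receive one common shift. By (16), the norm of the difference between $P_0$ and the uncontaminated law is at most
$$b\,\mathbb E\int|p(y-A)-p(y)|\,dy\le C\,\mathbb E\,\omega(A)^{1/2}\le Cn^{1/4}\Lambda^{1/2}.\tag{19}$$

Fix $j<k$. Both $P_j$ and $P_{j+1}$ arise from the unordered shifted positions of generation $j+1$ through the same Markov kernel. It suffices to compare these positions. Under $P_j$ siblings share one shift, and under $P_{j+1}$ their shifts are independent.

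Condition on the positions $S_u$, $|u|=j$, and suppose that $\mathcal G_j$ holds. Split generation $j+1$ into $b$ unordered samples, the $i$-th consisting of all $i$-th children. Revealing this split can only increase distances. Given all the shifts, the $b$ samples are independent.

*Detaching one child.* We pass from shared to independent shifts in $(b-1)b^j$ steps. Before a step, the children $1,\dots,r$ of some parent $u$ share a shift $A$, where $2\le r\le b$. After the step, child $r$ has an independent copy $A'$.

Condition on all other shifts. Let $L_i(a)$ be the law of the $i$-th sample when the $i$-th child of $u$ has shift $a$, and put $Q(a)=L_1(a)\otimes\cdots\otimes L_{r-1}(a)$. The samples with index above $r$ are unaffected by the step. The change in the joint law of the first $r$ samples is
$$\mathbb E\big[Q(A)\otimes(L_r(A)-L_r(A'))\big]=\tfrac12\,\mathbb E\big[(Q(A)-Q(A'))\otimes(L_r(A)-L_r(A'))\big].\tag{20}$$
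The equality follows by exchanging $A$ and $A'$. Put $\delta_i=\|L_i(A)-L_i(A')\|$. The norm of (20) is at most
$$\tfrac12\sum_{i<r}\mathbb E[\delta_i\delta_r]\le b\sum_{i\le r}\mathbb E\,\delta_i^2 .\tag{21}$$

*Bounding $\delta_i$.* Apply Lemma 1 to the $i$-th children of the other parents, with
$$f(y)=p(y-S_u-A)-p(y-S_u-A').$$
Let group $t$ consist of the children whose parent lies in $I_t$ and whose shift is at most $w$ in absolute value. By (6) these groups satisfy the hypothesis of the lemma.

Shifts in different families are independent. So $k_t$ is binomial, with at least $M_j(t)-1$ trials and success probability at least $1/2$. Let $\mathbb E'$ denote the average over the other shifts. By (12) and the definition of $\mathcal G_j$,
$$\mathbb E'(1+k_t)^{-1}\le C(1+M_j(t))^{-1}\le n^Ce^{-g_j(tw)}.$$

Choose $t_0$ to maximize $g_j(tw)$. If $g_j(sw)>0$, there are $O(n)$ indices $t$ between $s$ and $t_0$, and by concavity each has $g_j(tw)\ge g_j(sw)$. If $g_j(sw)\le0$, we use $d_s\le1$. In both cases
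$$\mathbb E'd_s^2\le n^Ch_j(sw).$$
Also, (8) and (W) give $\sum_s\bar p(sw-x)\,h_j(sw)^{1/2}\le Ch_j(x)^{1/2}$ for every $x$. Combining (11), (16) and Minkowski's inequality, we obtain
$$\mathbb E'\delta_i^2\le n^C\,\omega(A-A')\big(h_j(S_u+A)+h_j(S_u+A')\big).\tag{22}$$

*Summation.* Sum (21) and (22) over all steps, and average over the positions of generation $j$. Lemmas 2 and 3 give
$$\|P_j-P_{j+1}\|\le2n^{-3}+n^C\,\mathbb E[\omega(A-A')\,m(A)].$$
We have $m(a)\le C$ for $|a|\le1$ and $\omega(a)=1$ for $|a|>1$. Hence $\mathbb E\,m(A)\le C+\Lambda$, and
$$\mathbb E[\omega(A-A')\,m(A)]\le2\Lambda+2\,\mathbb E\,\omega(A')\;\mathbb E\,m(A)\le Cn^{1/2}\Lambda .$$
Summing over $j<k$ and adding (19) proves the proposition. ♢

### 3.3 Arbitrary factors

**Theorem 5** *Assume (W), and also (W′) if $\omega(a)=\min(1,a^2)$. There is a constant $C_*$, depending only on $b$ and the law of $W$, with the following properties.*

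*(a) If $\Lambda\le n^{-C_*}$ and $n$ is large, the total variation distance between $\{X_u\}$ and $\{e^{A_u}X_u\}$ is at most $2/n$, whatever the law of $Y$. The same bound holds if, instead, every weight $W_v$ is replaced by $e^{A_v}W_v$ and the law of $Y$ is kept fixed.*

*(b) Fix a law of $Y$ with $\mathbb E|Y|^{q_+}<\infty$. If $N\,\mathbb P[S_n+A>nv_+]\ge n^{C_*}$, then the test that rejects when the largest absolute value exceeds $ne^{nv_+}$ separates $\{X_u\}$ from $\{e^{A_u}X_u\}$, with both errors tending to zero. If also $\mathbb E|Y|^{q_-}<\infty$, then the largest and smallest absolute values together give a consistent test whenever $\Lambda\ge2n^{C_*}$.*

**Proof**

(a) Exponentiating the positions and attaching i.i.d. innovations is a Markov kernel on unordered samples. The first claim is therefore Proposition 4 with $k=n$.

For the second claim, contaminate the generations in the order $n,n-1,\dots,1$. When generation $k$ is changed, the earlier generations are still uncontaminated and the later ones act as a Markov kernel. The total distance is thus at most $n^{-1}+n^{C+1}\Lambda^{1/2}$.

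(b) Without contamination, Markov's inequality at order $q_+$ bounds the rejection probability by $n^{-q_+}\mathbb E|Y|^{q_+}$.

For the power, work on $\mathcal G_n$. Given $a\ge0$, consider the first bin lying entirely to the right of $y_a+2\log n$. On this bin $g_n\ge G(a)-C\log n$. Therefore
$$\#\{|u|=n:\ S_u+a>nv_++2\log n\}\ge n^{-C}e^{G(a)}-1 .$$
Given the weights, the events $[S_u+A_u>nv_++2\log n,\ |Y_u|>1/n]$ are independent, and each of them causes rejection. For large $n$ the sum of their probabilities is at least
$$\tfrac12\big(n^{-C}\,\mathbb E[e^{G(A)};A\ge0]-1\big).$$
Negative values of $A$ contribute at most $1$ to $N\,\mathbb P[S_n+A>nv_+]$. By (18), then, $\mathbb E[e^{G(A)};A\ge0]\ge n^{C_*}-1$. If $C_*>C$ the sum diverges and the power tends to one.

The same argument applied to $1/X_u$ handles the lower end of the range. If $\Lambda\ge2n^{C_*}$, then for each $n$ at least one end satisfies the hypothesis. ♢

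### 3.4 Pareto factors

A Pareto factor of index $\alpha$ is $e^{E_\alpha}$, where $E_\alpha$ is exponential with rate $\alpha$. Applying it with any positive probability makes all moments of order $\alpha$ and above infinite.

**Corollary 6** *Assume (W). Give each observation, independently with probability $\varepsilon$, a Pareto factor of fixed index $\alpha>0$. Let $\kappa$ be as in (4).*

*If $\varepsilon\le n^{-C}N^{-\kappa(\alpha)}$, the total variation distance between the two unordered samples tends to zero. If $\varepsilon\ge n^{C}N^{-\kappa(\alpha)}$ and $\mathbb E|Y|^{q_+}<\infty$, it tends to one.*

**Proof**

Let $\theta=\min(\alpha,q_+)$. Then
$$cn^{-1/2}N^{\kappa(\alpha)}\le N\,\mathbb P[S_n+E_\alpha>nv_+]\le N^{\kappa(\alpha)}.$$
The upper bound follows from $\mathbb P[E_\alpha>x]\le e^{-\theta x}$, valid for all real $x$. For the lower bound, apply (10) at $y=nK'(\theta)$ and multiply by $\mathbb P[E_\alpha>nv_+-y]$. Since also $N\,\mathbb P[S_n<nv_-]\le1$,
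$$\mathbb E\,m(E_\alpha)\le2N^{\kappa(\alpha)}.\tag{23}$$
Both claims now follow from Theorem 5. ♢

## 4 Estimation of the Critical Order

From here on the constants may also depend on $\alpha$, $\Psi$ and the law of $Y$.

### 4.1 The limit of the wavelet estimator

Let $\Psi\ge0$ be bounded, with $c|x|^r\le\Psi(x)\le C|x|^r$ for $|x|\le1$. Up to sign, this covers the even derivatives of the Gaussian used by Gonçalvès and Riedi. Let $\hat\rho_+$ be the least squares slope of $\log\widehat W(s)$ against $\log s$, with uniform weight in $\log s$, over $s_{\min}\le s\le s_{\min}e^{T_n}$.

**Theorem 7** *Assume (W). Suppose that either (i) $\mathbb E|Y|^{q_+}<\infty$, or (ii) $\mathbb P[|Y|>y]\sim cy^{-\alpha}$ with $0<\alpha<q_+$. Let $\vartheta=\min(\lambda_+,q_+)$, where $\lambda_+$ is the critical order of $X_u$. If $r\ge\vartheta$, $T_n/\log n\to\infty$ and $T_n/n\to0$, then $\hat\rho_+\to\vartheta$ in probability.*

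**Proof**

We have $\vartheta=q_+$ in case (i) and $\vartheta=\alpha$ in case (ii). Put $x_*=nK(\vartheta)/\vartheta$. We show that, with probability tending to one,
$$\log\max|X_u|=x_*+O(\log n),\qquad \log\big(N\widehat W(e^{t-x_*})\big)=\vartheta t+o(T_n),\tag{24}$$
uniformly for $-C\log n\le t\le2T_n$. The theorem follows from (24).

For the upper bounds, take $\theta=q_+$ in case (i) and $\theta=\alpha-1/n$ in case (ii). Then $\mathbb E|Y|^\theta\le Cn$ and $nK(\theta)=\theta x_*+O(1)$. By Markov's inequality, $\sum|X_u|^\theta\le n^2e^{\theta x_*}$ with probability tending to one. Since $\Psi(x)\le C|x|^\theta$ for all $x$, both upper bounds in (24) follow.

For the lower bounds, let $t'$ be an integer with $C_2\log n\le t'\le3T_n$. Let $D(t')$ count the observations with $x_*-t'-C_3\le\log|X_u|\le x_*-t'$. Here $C_2$ and $C_3$ are large constants. We work on $\mathcal G_n$.

In case (i), fix a bounded interval that contains $\log|Y|$ with positive probability, and use a suitable bin at bounded distance from $x_*-t'$. The slope of $g_n$ is $-q_++o(1)$ between this bin and $x_*=nv_+$. The bin therefore holds at least $n^{-C}e^{(q_+-o(1))t'}$ positions, and each is counted in $D(t')$ with probability at least $c$.

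In case (ii), use the bin containing $y=nK'(\alpha)$. It holds at least $n^{-C}e^{\alpha(x_*-y)}$ positions, and $x_*-y$ is a positive multiple of $n$. Each of these positions is counted with probability at least $ce^{-\alpha(x_*-t'-y)}$.

In both cases $D(t')$ is, given the weights, a sum of independent indicators with mean at least $n^{-C}e^{(\vartheta-o(1))t'}\ge n$. By Chernoff's bound, with probability tending to one every $D(t')$ exceeds half its mean. This gives the lower bound on the maximum.

Finally, given $t$, choose an admissible $t'$ with $0\le t'-t=O(\log n)$. Each observation counted in $D(t')$ contributes at least $n^{-C}$ to $N\widehat W(e^{t-x_*})$. This completes (24). ♢

### 4.2 The best order-blind rate

Theorem 7 leaves open whether a better order-blind method could recover an index above $q_+$ accurately. We examine the most favorable setting, in which the law of $W$ is known and only the index is unknown.

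Let $\Gamma_\alpha$ be a Gamma variable of shape $\alpha$, and let $\xi$ be an independent standard normal variable. Consider the Pareto, inverse Gamma and rescaled Student innovations
$$Y^{(\alpha)}=e^{E_\alpha},\qquad Y^{(\alpha)}=1/\Gamma_\alpha,\qquad Y^{(\alpha)}=\xi/\sqrt{\Gamma_{\alpha/2}} .\tag{25}$$
In each family $\lambda_+=\alpha$ whenever $\mathbb EW^\alpha<\infty$.

**Theorem 8** *Assume (W), and for the last two families in (25) also (W′).*

*(a) If $\alpha<q_+$, the order-blind estimator*
$$\hat\alpha=\log\frac{H(0)}{H(1)},\qquad H(x)=\#\{u:\ |X_u|>e^{nv_++x}\},$$
*satisfies $\hat\alpha-\alpha=O_P(N^{-c})$ for some $c>0$.*

*(b) If $\alpha\ge q_+$, let $\Delta=n^{-C_*-1}$. The total variation distance between the unordered samples under $\alpha$ and under $\alpha+\Delta$ tends to zero. Hence every order-blind estimator errs by at least $\Delta/2$, with probability at least $1/2-o(1)$, under one of these two values.*

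**Proof**

(a) Fix $\beta$ with $\alpha<\beta<\min(\alpha+1,q_+)$. In all three families there is $c_\alpha>0$ with
$$\big|\mathbb P[|Y|>y]-c_\alpha y^{-\alpha}\big|\le Cy^{-\beta}\qquad\text{for all }y>0 .$$
Put $V(\theta)=\sum_{|u|=n}e^{\theta(S_u-nv_+)}$. Given the weights, $H(x)$ has mean $c_\alpha e^{-\alpha x}V(\alpha)+O(V(\beta))$ for $x=0,1$, and its variance is at most its mean.

On $\mathcal G_n$, the bin containing $nK'(\alpha)$ gives $V(\alpha)\ge n^{-C}N^{\kappa(\alpha)}$. Moreover $\mathbb EV(\beta)=N^{\kappa(\beta)}$, and $0<\kappa(\beta)<\kappa(\alpha)$. Markov's and Chebyshev's inequalities yield
$$H(x)=c_\alpha e^{-\alpha x}V(\alpha)\big(1+O_P(N^{-c})\big),$$
which proves (a).

(b) In each family $Y^{(\alpha)}$ has the law of $e^AY^{(\alpha+\Delta)}$, for an independent $A\ge0$.

In the Pareto family, $A=E_\alpha$ with probability $\Delta/(\alpha+\Delta)$ and $A=0$ otherwise, as one checks with Laplace transforms.

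In the other two families, $A=-\log B$ with $B$ distributed as Beta$(\alpha,\Delta)$, and $A=-\frac12\log B$ with $B$ distributed as Beta$(\alpha/2,\Delta/2)$, respectively. In both cases the density of $A$ is at most $C\Delta e^{-\alpha a}/\min(1,a)$, and we use $\omega(a)=\min(1,a^2)$.

In all three cases (23) gives $\Lambda\le C\Delta\,\mathbb E\,m(E_\alpha)\le C\Delta$. Theorem 5(a) applies. ♢

### 4.3 Using the order

The obstruction disappears when the order is kept. The $N/b$ variables $\log|X_{v1}/X_{v2}|$, $|v|=n-1$, are i.i.d., and their variance is
$$2\operatorname{var}\log W+2\operatorname{var}\log|Y| .$$
In each family (25) this is a smooth function of $\alpha$ with negative derivative. Their sample variance therefore yields an estimator of $\alpha$ with rate $N^{-1/2}$.

Likewise, the contamination of Corollary 6 multiplies their characteristic function at frequency $t$ by $1-\varepsilon(2-\varepsilon)t^2/(\alpha^2+t^2)$. Evaluating its empirical version at one small $t>0$ detects every $\varepsilon$ with $\varepsilon\sqrt N\to\infty$, for every $\alpha$.

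## 5 Applications

### 5.1 Masses of a Mandelbrot measure

Let $\mathbb EW=1/b$. Kahane and Peyrière (1976) proved that the limit measure is non-degenerate exactly when $K'(1)<0$. In that case its total mass has a finite moment of order $q>1$ exactly when $K(q)<0$. The masses of the $b$-adic intervals of generation $n$ have the form (2), with $Y$ distributed as the total mass.

Assume (W) and non-degeneracy. Then $q_+>1$. Since $K(1)=0$ and $K(\theta)/\theta$ decreases strictly on $(0,q_+]$, we have $K(q_+)<0$. Thus $\lambda_+>q_+$.

By Theorem 7, the wavelet estimator on the scale ranges considered there converges to $q_+$ and never to $\lambda_+$. It still serves a purpose in multifractal analysis, since $q_+$ is the order at which the empirical scaling exponents turn linear.

By Corollary 6, the critical order of the data can be lowered to any $\alpha\in[q_+,\lambda_+)$ by altering a fraction $(\log N)^{-C}$ of the masses, and no order-blind test will notice.

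### 5.2 The log-normal cascade

Let $\log W$ be normal with variance $\sigma^2<2\log b$, and let $\mathbb EW=1/b$. Then $q_+=\sqrt{2\log b}/\sigma$, and the limit measure has critical order $q_+^2$. For example, $\sigma^2=0.2\log b$ gives a critical order of $10$, while the estimator of Theorem 7 converges to $\sqrt{10}\approx3.16$.

At finite resolution, even knowing this one-parameter model does not give a polynomial rate.

**Corollary 9** *Let $Y=1$. The unordered samples under $\sigma^2$ and under $\sigma^2+n^{-C}$ are at total variation distance $o(1)$. Hence no order-blind estimator of $\sigma^2$, or of the critical order $q_+^2$ of the limit measure, converges locally uniformly at a polynomial rate in $N$. The rate $1/\log N$ is attainable.*

**Proof**

Raising $\sigma^2$ by $\Delta$ multiplies each weight by $e^A$, where $A$ is normal with mean $-\Delta/2$ and variance $\Delta$. With $\omega(a)=\min(1,a^2)$, Lemma 3 gives
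$$\Lambda\le\mathbb E\big[A^2(e^{q_+A}+e^{q_-A})\big]\le C\Delta .$$
Apply the second claim of Theorem 5(a).

For the last statement, the sample mean of $\log X_u$ has expectation $-n(\log b+\sigma^2/2)$ and variance $\sigma^2\sum_{j=1}^nb^{-j}\le\sigma^2$. ♢

## Discussion and Conclusions

Under (W), three conclusions hold for one cascade observed at one scale.

- If the innovations have moments of orders $q_\pm$, the whole empirical characteristic function detects i.i.d. multiplicative factors no better than the two sample extremes do, up to powers of $\log N$.

- The freezing order $q_+$ separates two regimes of order-blind tail inference. Below it, Pareto factors are detected at polynomially small frequencies, provided $\mathbb E|Y|^{q_+}<\infty$, and a Pareto index is estimated at a polynomial rate. From $q_+$ on, neither is possible.

- The loss comes from discarding the order. Ratios of neighboring observations restore the parametric rate in the models of Section 4.2.

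The powers of $\log N$ have not been optimized. Theorem 8(b) and Corollary 9 limit the rate of convergence and do not rule out consistency. The proof uses the tree structure, so it does not cover stationary continuous cascades, and we have not treated samples that pool many independent cascades. Finally, Theorem 5(a) keeps the law of $Y$ fixed when the weights change. Corollary 9 therefore concerns data at finite resolution, and its analogue for the masses of the limit measure is not proved here.

## References

Angeletti, F., Mézard, M., Bertin, E., and Abry, P. "Linearization effect in multifractal analysis: Insights from the Random Energy Model." *Physica D*, 240:1245–1253 (2011).

Arneodo, A., Bacry, E., and Muzy, J. F. "Random cascades on wavelet dyadic trees." *Journal of Mathematical Physics*, 39:4142–4164 (1998).

Bacry, E., Gloter, A., Hoffmann, M., and Muzy, J. F. "Multifractal analysis in a mixed asymptotic framework." *Annals of Applied Probability*, 20:1729–1760 (2010).

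Bai, Z. and Hsing, T. "The broken sample problem." *Probability Theory and Related Fields*, 131:528–552 (2005).

Balle, B., Bell, J., Gascón, A., and Nissim, K. "The privacy blanket of the shuffle model." In *Advances in Cryptology, CRYPTO* (2019).

Biggins, J. D. "Chernoff's theorem in the branching random walk." *Journal of Applied Probability*, 14:630–636 (1977).

Carpentier, A. and Kim, A. K. H. "Adaptive and minimax optimal estimation of the tail coefficient." *Statistica Sinica*, 25:1133–1144 (2015).

DeGroot, M. H. and Goel, P. K. "Estimation of the correlation coefficient from a broken random sample." *Annals of Statistics*, 8:264–278 (1980).

Donoho, D. and Jin, J. "Higher criticism for detecting sparse heterogeneous mixtures." *Annals of Statistics*, 32:962–994 (2004).

Feldman, V., McMillan, A., and Talwar, K. "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling." In *IEEE Symposium on Foundations of Computer Science* (2021).

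Gonçalvès, P. and Riedi, R. "Diverging moments and parameter estimation." *Journal of the American Statistical Association*, 100:1382–1393 (2005).

Hall, P. and Jin, J. "Properties of higher criticism under strong dependence." *Annals of Statistics*, 36:381–402 (2008).

Hall, P. and Welsh, A. H. "Best attainable rates of convergence for estimates of parameters of regular variation." *Annals of Statistics*, 12:1079–1084 (1984).

Han, Y. and Niles-Weed, J. "Approximate independence of permutation mixtures." arXiv:2408.09341 (2024).

Kahane, J.-P. and Peyrière, J. "Sur certaines martingales de Benoit Mandelbrot." *Advances in Mathematics*, 22:131–145 (1976).

Lashermes, B., Abry, P., and Chainais, P. "New insights into the estimation of scaling exponents." *International Journal of Wavelets, Multiresolution and Information Processing*, 2:497–523 (2004).

Ludeña, C. and Soulier, P. "Estimating the scaling function of multifractal measures and multifractal random walks using ratios." *Bernoulli*, 20:334–376 (2014).

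McDiarmid, C. "Minimal positions in a branching random walk." *Annals of Applied Probability*, 5:128–139 (1995).

Muzy, J. F., Bacry, E., and Kozhemyak, A. "Extreme values and fat tails of multifractal fluctuations." *Physical Review E*, 73:066114 (2006).

Ossiander, M. and Waymire, E. C. "Statistical estimation for multiplicative cascades." *Annals of Statistics*, 28:1533–1560 (2000).

Petrov, V. V. *Sums of Independent Random Variables*. Springer (1975).
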